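\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate]{label=(\roman*)}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{alg}[thm]{Algorithm}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\textbf{A guarantee for linear superiorization of Dynamic
String-Averaging with arbitrary step-sizes and random constraints}}
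\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The guarantee question of the Superiorization Methodology asks whether a
superiorized algorithm reaches an objective function value no larger than
that of its unperturbed version. Censor and Levy conjectured that, for linear
constraints with random normals in high dimension, the improvement can be
quantified with almost full probability. We prove a precise form of this
conjecture for Dynamic String-Averaging with $O(n)$ constraints in $\R^n$,
which the algorithm may revisit. With high probability, the normals have the
following property. For all right-hand sides, consistent or not, all
initialization points and all step-sizes, and after any bounded number of
sweeps, superiorization gains a fixed fraction of the sum of its step-sizes,
for all but an exponentially small proportion of linear objectives. For
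inequalities with a feasibility margin we prove the same conclusion for the
limit points, assuming only that the sum of the step-sizes is of the order of
the scale of the problem. The main tool is a monotonicity property of the
traces of products of random projections. Examples show that neither the
randomness of the normals nor the exceptional set of objectives can be
dispensed with.
\end{abstract}

\section{Introduction}

The Superiorization Methodology (SM) modifies a feasibility-seeking algorithm
by inserting, before each iteration, a step in a descent direction of an
objective function $\phi$. If the step-sizes are summable, then convergence is
preserved. The \emph{guarantee question} asks under which conditions the value
of $\phi$ at the output is no larger than it would have been without these
steps. See \cite{Censor2023} for a survey.

There is a wide gap between experience and theory here. In experiments, such
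as those on Linear Superiorization with randomly generated data in
\cite{Censor2017}, the SM succeeds for a broad range of step-sizes. Yet it can
fail \cite{Aragon,Necessary}. The theorem of Censor and Zaslavski
\cite{CZ2015} yields strict Fej\'er monotonicity, but does not compare the two
algorithms. Recently, Barshad and Censor \cite[Theorem 3.2]{BC} compared them
for General Dynamic String-Averaging (GDSA), including the inconsistent case.
They showed that if the SM fails, then the distance between the perturbed and
the unperturbed iterates is eventually strictly decreasing. As they point out,
the resulting sufficient conditions cannot in general be checked during a run.

Censor and Levy \cite[Section 5]{CL} proposed that the gap is explained by
high dimension. They considered a linear objective function and projections
onto half-spaces with uniformly distributed normals. They argued heuristically
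that a perturbation remains useful as long as the number of subsequent
projections is small compared with the dimension, and they conjectured that
the improvement can be estimated quantitatively with almost full probability.
Two obstacles stand in the way. A single sweep already makes about as many
projections as there are dimensions. Moreover, the same constraints are used
again in every sweep, and the iterates decide which of them are active, so the
projections are not independent.

In this paper we overcome both obstacles. Consider $m=O(n)$ linear constraints
in $\R^n$ with independent uniformly distributed normals, and let
$\phi=\ip{c}{\cdot}$, where $\|c\|=1$. Denote by $x^k$ and $y^k$ the
unperturbed and the superiorized iterates, by $\beta_j$ the step-sizes, and by
$N_k$ the weighted number of projections in the first $k$ iterations.
Theorem~\ref{thm:finite} states that, after any bounded number of sweeps,
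\[
\phi(x^k)-\phi(y^k)\ge\sum_{j<k}\beta_j\left(e^{-(N_k-N_j)/n}-o(1)\right)
\]
for all $c$ outside a set of exponentially small measure. The exponential
factor is sharp. One typical matrix serves for all right-hand sides, strings,
weights, initialization points and step-sizes, and consistency is not assumed.

This estimate degenerates as $k\to\infty$. In the inconsistent case it has to,
since we show that the two limits then coincide almost surely. Our main
result, Theorem~\ref{thm:limit}, concerns inequalities with a feasibility
margin. It states that the limits $x$ and $y$ satisfy
\[
\phi(x)-\phi(y)\ge\left(\max\left\{\kappa,\,1-\frac mn\right\}-o(1)\right)
\sum_{j=0}^\infty\beta_j ,
\]
where $\kappa>0$ does not depend on the dimension. The sum of the step-sizes
has to lie between two constants, but it may be distributed among the
iterations in any way. In particular, the steps need not be small, monotone or
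slowly decaying. Both theorems also contain a quantitative alternative: either
the output hardly depends on the objective function, or it is strictly
superior.

The proofs rest on the fact that the improvement, averaged over $c$, is a
combination of traces of products of hyperplane projections. Such traces can
be negative. For random normals, we show that they are uniformly close to the
return probabilities of a monotone Markov chain on a tree. The expansion which
leads to this chain is in the spirit of asymptotic freeness \cite{Voiculescu}
and of the Hecke algebra walks in \cite{DR}. Its monotonicity is an instance
of the lifting property of the Bruhat order \cite[Section 2.2]{BB}, and we use
it as in the censoring inequality of Peres and Winkler \cite{PW}.

Our results are asymptotic in the dimension, and the constant $\kappa$ given
by the proof is very small. They cover relaxation parameters in $(0,1]$ and
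objective functions which are linear or close to linear. We make no claim
about general convex objective functions or structured matrices.

Section~\ref{sec:prelim} collects the tools and describes the algorithms.
Section~\ref{sec:finite} treats the iterates and the inconsistent case.
Section~\ref{sec:limit} treats the limit points and ends with two examples of
failure.

\section{Preliminaries}\label{sec:prelim}

We work in $\R^n$, $n\ge3$, and $\N$ includes $0$. Our notation is as follows.
\begin{itemize}
\item $P_C$ is the metric projection onto a nonempty, closed and convex set
$C$, and $d(\cdot,C)$ is the distance to $C$. The coordinatewise positive part
of a vector $u$ is $u_+$.
\item $\|\cdot\|$ is the Euclidean norm or the operator norm, and
$\|\cdot\|_F$ is the Frobenius norm.
\item $\sigma$ and $\mu$ are the uniform probability measures on the unit
sphere and on the unit ball, respectively.
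\item The \emph{normals} $a_1,\dots,a_m$ are independent random vectors with
law $\sigma$. The symbols $\mathbb P$ and $\mathbb E$ refer to them. The
matrix with rows $a_i^T$ is $A$, and $A_S$ consists of the rows with $i\in S$.
\item An assertion holds \emph{with high probability} if its probability tends
to $1$ as $n\to\infty$, uniformly in $m\le Rn$. Here $R\ge1$ is a fixed
number.
\end{itemize}

We need three known results. The first one follows from the logarithmic
Sobolev inequality on the sphere and its tensorization.

\begin{thm}[{\cite[Chapter 5]{Ledoux}}]\label{thm:conc}
Let $F$ be a real function of $m\ge1$ unit vectors which is
$\Lambda$-Lipschitz for the metric $(\sum_i\|a_i-a_i'\|^2)^{1/2}$. Then
$\mathbb P(F\le\mathbb EF-s)\le\exp(-(n-2)s^2/(2\Lambda^2))$ for each $s>0$.
\end{thm}

\begin{thm}[{\cite[Theorem 5.58]{Vershynin}}]\label{thm:sing}
There is an absolute constant $K_0$ with the following property. If
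$|S|=s\le n$ and $u>0$, then, with probability at least $1-2e^{-u^2}$, all $s$
singular values of $A_S$ differ from $1$ by at most $K_0(\sqrt s+u)/\sqrt n$.
\end{thm}

\begin{prop}\label{prop:ball}
Let $F:\R^n\to\R^n$ be Lipschitz and let $\overline F:=\int F\,d\sigma$. Then
\[
\int\ip{c}{F(c)}\,d\sigma(c)=\frac1n\int\tr DF\,d\mu,\qquad
\int\|F-\overline F\|^2d\sigma\le\frac1n\int\|DF\|_F^2\,d\mu .
\]
\end{prop}

The identity is the divergence theorem. The inequality expresses the classical
fact that the first nonzero Steklov eigenvalue of the unit ball is $1$.

Given nonempty closed intervals $I_1,\dots,I_m\subseteq\R$, set
$C_i:=\{u\mid\ip{a_i}{u}\in I_i\}$ and $P_i:=P_{C_i}$. This covers
half-spaces, hyperplanes and hyperslabs. We use the string-averaging operators
of \cite{CEH,CZ2013}.

\begin{defn}
A \emph{string} is a nonempty sequence $t=(t_1,\dots,t_s)$ of distinct
indices, and $P[t]:=P_{t_s}\cdots P_{t_1}$. A \emph{control} assigns to each
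$k\in\N$ a set $\Omega_k$ of strings, positive weights $\omega_k(t)$,
$t\in\Omega_k$, with sum $1$, and a number $\lambda_k\in(0,1]$. We define
\[
T_k:=(1-\lambda_k)Id+\lambda_k\sum_{t\in\Omega_k}\omega_k(t)P[t],\qquad
\ell_k(i):=\lambda_k\sum_{t\ni i}\omega_k(t),\qquad
N_k:=\sum_{j<k}\sum_{i=1}^m\ell_j(i).
\]
\end{defn}

Thus $\ell_k(i)\in[0,1]$ is the weight with which iteration $k$ uses
constraint $i$. The unperturbed algorithm is the following case of GDSA.

\begin{alg}\label{alg:basic}
Given a control and $x^0\in\R^n$, set $x^{k+1}:=T_k(x^k)$ for $k\in\N$.
\end{alg}

Let $\phi:=\ip{c}{\cdot}$, where $\|c\|=1$. Every normalized negative
subgradient of $\phi$ equals $-c$. Hence the inner steps of the superiorized
GDSA algorithm in \cite[Section 2]{BC} merge into one step.

\begin{alg}\label{alg:sup}
Given, in addition, step-sizes $\beta_k\ge0$ with
$B:=\sum_k\beta_k<\infty$, set $y^0:=x^0$ and
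$y^{k+1}:=T_k(y^k-\beta_kc)$ for $k\in\N$.
\end{alg}

A \emph{run} consists of a control, an initialization point and step-sizes. It
may depend on the constraints, but not on $c$. We write
$B_k:=\sum_{j<k}\beta_j$. The recurrence defines $y^k=y^k(c)$ for all
$c\in\R^n$. Since each $T_k$ is nonexpansive,
\begin{equation}\label{eq:lip}
y^k(0)=x^k,\qquad\|y^k(c)-y^k(c')\|\le B_k\|c-c'\|.
\end{equation}
The mean iterate, the variance and the mean gain are, respectively,
\[
\overline y^k:=\int y^kd\sigma,\qquad
V_k:=\int\|y^k-\overline y^k\|^2d\sigma,\qquad
g_k:=\int\ip{c}{x^k-y^k}\,d\sigma=-\int\ip{c}{y^k}\,d\sigma .
\]
By \eqref{eq:lip}, $V_k\le B_k^2$. When the limits $x$ and $y=y(c)$ of the two
algorithms exist, we define $\overline y$, $V$ and $g$ in the same way.

\section{The guarantee question for the iterates}\label{sec:finite}

A \emph{word} is a finite sequence $w=w_1\cdots w_s$ of \emph{letters} from
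$\{1,\dots,m\}$. Its length is $|w|$, its reversal is $w^*$, and $\varnothing$
is the empty word. We write $v\preceq w$ if $v$ is obtained from $w$ by
deleting letters. A word is \emph{reduced} if its adjacent letters are
different. Set
\[
Q_i:=Id-a_ia_i^T,\qquad Q_w:=Q_{w_1}\cdots Q_{w_s}.
\]

We first construct a deterministic model for $n^{-1}\tr Q_w$. For each letter
$i$, the reduced words split into pairs $\{v,iv\}$, where $v$ does not begin
with $i$. For a finitely supported function $h$ on the reduced words, define
\[
(H_ih)(v):=(H_ih)(iv):=\left(1-\frac1n\right)h(v)+\frac1n\,h(iv)
\]
on each such pair. Let $h_\varnothing$ be the indicator function of the empty
word, and set
\[
h_w:=H_{w_1}\cdots H_{w_s}h_\varnothing,\qquad\tau(w):=h_w(\varnothing).
\]

\begin{lem}\label{lem:tree}
The following assertions hold for all words $w$ and $w'$.
\begin{enumerate}
\item $0\le h_w\le1$, and $h_w(v)=0$ unless $v\preceq w$. If $u\preceq v$ are
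reduced, then $h_w(u)\ge h_w(v)$.
\item If $w'\preceq w$, then $\tau(w')\ge\tau(w)$.
\item $\tau(w'w)\ge\tau(w')\tau(w)$. In particular,
$\tau(w)\ge(1-1/n)^{|w|}$.
\item If $w$ has at most $\zeta(n-1)$ distinct letters, then
$\tau(w)\ge1-\zeta$. If, in addition, $\zeta\ge1$ and $|w|\le Tn$, where
$T>0$, then
\[
\tau(w)\ge\frac{1}{2(2T+1)\zeta^{2T}} .
\]
\end{enumerate}
\end{lem}

\begin{proof}
(i) The assertions hold for $w=\varnothing$, and we pass from $w$ to $iw$.
Denote by $\{v^-,iv^-\}$ the pair which contains $v$. If $h_{iw}(v)>0$, then
$v^-\preceq w$, and so $v\preceq iw$. Suppose that $u\preceq v$. Then
$u^-\preceq iv^-$. Since $u^-$ does not begin with $i$, we get
$u^-\preceq v^-$ and hence $iu^-\preceq iv^-$. The definition of $H_i$ now
gives $h_{iw}(u)\ge h_{iw}(v)$. It also preserves the bounds $0$ and $1$.

(ii) Let $\pi(v):=(n-1)^{-|v|}$. On each pair, $H_i$ replaces a function by
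its $\pi$-weighted mean. Therefore $H_i$ is self-adjoint for
$(f,h):=\sum_v\pi(v)f(v)h(v)$. For arbitrary words $u$ and $u'$, put
$f:=h_{u^*}$ and $h:=h_{u'}$. Summing over the pairs and using (i), we obtain
\[
\tau(uu')-\tau(uiu')=(f,h-H_ih)
=\frac1n\sum_{\{v,iv\}}\pi(v)\big(f(v)-f(iv)\big)\big(h(v)-h(iv)\big)\ge0 .
\]

(iii) We have $h_w\ge\tau(w)h_\varnothing$, and the operators $H_i$ are linear
and preserve order. Also, $\tau(i)=1-1/n$.

(iv) The operator $H_i$ preserves the mass of $\pi h$ on each pair and puts
the fraction $1/n$ of it on the longer word. Hence $\pi h_w$ is a probability
distribution with mean length at most $|w|/n$. By (i), $h_w\le\tau(w)$, and
$h_w$ is supported on words in the letters of $w$. Thus the words of length
$s$ carry mass at most $\tau(w)\zeta^s$. If $\zeta<1$, summing over all $s$
gives the first bound, which is trivial otherwise. The words of length at most
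$2T$ carry mass at least $1/2$, and this gives the second bound.
\end{proof}

The next lemma holds for all words simultaneously. This is what allows the
active constraints to depend on the normals in an arbitrary way.

\begin{lem}\label{lem:trace}
Let $r$ be a positive integer and let $\eps>0$. With high probability,
\[
\left|n^{-1}\tr Q_w-\tau(w)\right|\le\eps
\]
for every word $w$ in which no letter occurs more than $r$ times.
\end{lem}

\begin{proof}
Set $Y_i:=(Id-na_ia_i^T)/(n-1)$ and $Y_v:=Y_{v_1}\cdots Y_{v_s}$. Then
\[
\mathbb EY_i=0,\qquad Q_i=\left(1-\frac1n\right)(Id+Y_i),\qquad
Q_iY_i=\frac1n(Id+Y_i).
\]
Induction on $|w|$ yields the exact expansion
\begin{equation}\label{eq:expansion}
Q_w=\sum_{v\ \mathrm{reduced}}h_w(v)Y_v .
\end{equation}

Fix $w$ as in the statement. Let $v\preceq w$ be reduced, with length $s\ge1$
and with $p$ distinct letters. If some letter occurs in $v$ exactly once, then
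$\mathbb EY_v=0$. Otherwise $p\le s/2$, and we write
\[
\tr Y_v=\sum_{j_1,\dots,j_s=1}^n(Y_{v_1})_{j_1j_2}(Y_{v_2})_{j_2j_3}\cdots
(Y_{v_s})_{j_sj_1}.
\]
The expectation of a product of $2e$ coordinates of $a_i$ is the sum, over all
pairings of their indices, of the corresponding products of Kronecker deltas,
divided by $n(n+2)\cdots(n+2e-2)$. Consequently, if $i$ occurs $d$ times in
$v$, then the expectation of the product of its $d$ entries is $(n-1)^{-d}$
times a sum of at most $2^d(2d-1)!!$ terms. Each term is a product of deltas
along a pairing of the $2d$ index positions, with a coefficient of modulus at
most $1$.

Choose one term for each letter. The pairings form a $2$-regular multigraph on
the variables $j_1,\dots,j_s$. Summation over these variables gives $n^z$,
where $z$ is the number of cycles of this multigraph. A cycle with the single
vertex $j_u$, $u\ge2$, would force $v_{u-1}=v_u$. Since $v$ is reduced, at
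most one cycle has a single vertex, and so $z\le(s+1)/2$. It follows that
$z+p\le s$. Therefore
\[
|\mathbb E\tr Y_v|\le(K_r/n)^p,\qquad K_r:=4^r(2r-1)!! .
\]
At most $\binom mp2^{rp}$ words $v\preceq w$ have $p$ distinct letters. By
\eqref{eq:expansion} and Lemma~\ref{lem:tree}(i),
\[
|\mathbb E\tr Q_w-n\tau(w)|\le\sum_{p\ge1}\binom mp
\left(\frac{2^rK_r}{n}\right)^p\le\exp(2^rK_rR).
\]

Replacing $a_i$ by $a_i'$ in one factor of $Q_w$ changes the trace by at most
$2\|a_i-a_i'\|$. Thus $\tr Q_w$ is a $2r\sqrt m$-Lipschitz function of the
normals. By Theorem~\ref{thm:conc}, it deviates from its mean by more than
$\eps n/2$ with probability at most $2\exp(-\eps^2n(n-2)/(32r^2R))$. There are
at most $(m+1)^{rm}=e^{O(n\log n)}$ words to consider, so a union bound
completes the proof.
\end{proof}

We now return to Algorithm~\ref{alg:sup}. Fix the constraints, a run and
$c\in\R^n$. Call a projection \emph{active} if it moves the point to which it
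is applied. Define independent auxiliary random words $W_0,W_1,\dots$ as
follows. With probability $1-\lambda_l$, the word $W_l$ is empty. With
probability $\lambda_l\omega_l(t)$, it lists, from right to left, the indices
of the active projections in the computation of $P[t](y^l-\beta_lc)$. We write
$\mathbf E$ for the expectation over these choices, and we set
\[
W_{k,j}:=W_{k-1}\cdots W_j,\qquad
\Gamma_k:=\sum_{j<k}\beta_j\int\mathbf E\,\tau(W_{k,j})\,d\mu(c).
\]
Since $\mathbf E|W_{k,j}|\le N_k-N_j$, Lemma~\ref{lem:tree} and Jensen's
inequality give
\begin{equation}\label{eq:Gamma}
\Gamma_k\ge\max\Big\{\sum_{j<k}\beta_j\Big(1-\frac1n\Big)^{N_k-N_j},\
\Big(1-\frac m{n-1}\Big)B_k\Big\}.
\end{equation}

\begin{lem}\label{lem:mean}
Let $L,\eps>0$. With high probability, the following holds for all intervals
$I_1,\dots,I_m$ and all runs. If
\begin{equation}\label{eq:horizon}
\sum_{j<k}\ell_j(i)\le L\quad\text{for each }i,
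\end{equation}
then $g_k\ge\Gamma_k-\eps B_k$ and $V_k\le B_k(g_k+\eps B_k)$.
\end{lem}

\begin{proof}
For each projection $P_i(u)$ made in the first $k$ iterations, record whether
$\ip{a_i}{u}$ lies below, in or above $I_i$. This partitions the space of
vectors $c$ into finitely many convex sets, and $y^k$ is affine on each of
them. An active projection has linear part $Q_i$, and an inactive one has
linear part $Id$. Hence, for almost every $c$,
\[
Dy^k(c)=-\sum_{j<k}\beta_j\,\mathbf EQ_{W_{k,j}} .
\]
Proposition~\ref{prop:ball} and the convexity of $\|\cdot\|_F^2$ yield
\begin{equation}\label{eq:formula}
g_k=\sum_{j<k}\frac{\beta_j}n\int\mathbf E\tr Q_{W_{k,j}}\,d\mu,\qquad
V_k\le B_k\sum_{j<k}\frac{\beta_j}n\int\mathbf E\|Q_{W_{k,j}}\|_F^2\,d\mu .
\end{equation}

Choose an integer $r\ge6R(L^2+L)/\eps$, and apply Lemma~\ref{lem:trace} with
$2r$ and $\eps/4$. Given any word $w$, let $v$ be obtained by keeping only the
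first $r$ occurrences of each letter, and let $e(w):=|w|-|v|$. Deleting one
letter from a word changes the trace of the product by at most $1$. Moreover,
$\|Q_w\|_F^2=\tr Q_{w^*w}$. By Lemma~\ref{lem:tree}(ii),
$\tau(v)\ge\max\{\tau(w),\tau(v^*v)\}$. Combining these facts, we obtain
\begin{equation}\label{eq:firm}
\frac1n\tr Q_w\ge\max\Big\{\tau(w),\frac1n\|Q_w\|_F^2\Big\}
-\frac\eps2-\frac{3e(w)}n .
\end{equation}
The number of occurrences of a given letter in $W_{k,j}$ is a sum of
independent Bernoulli variables, and its mean is at most $L$. Its second
moment is thus at most $L^2+L$, whence
$\mathbf E\,e(W_{k,j})\le m(L^2+L)/r\le\eps n/6$. It remains to substitute
\eqref{eq:firm} into \eqref{eq:formula}.
\end{proof}

The following theorem gives the estimate sought in \cite[Section 5]{CL}. The
setting of that paper, in which each iteration is a projection onto a new
half-space, satisfies \eqref{eq:horizon} with $L=1$.

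\begin{thm}\label{thm:finite}
Let $R\ge1$, $L>0$ and $\eps>0$, and let $m\le Rn$. With high probability, the
following holds for all intervals $I_1,\dots,I_m$, all runs, and all $k$ which
satisfy \eqref{eq:horizon} and $B_k>0$. For every unit vector $c$ outside a
set of $\sigma$-measure at most $2e^{-\eps^2n/300}$, the iterates of
Algorithms~\ref{alg:basic} and~\ref{alg:sup} satisfy
\begin{equation}\label{eq:finite}
\phi(x^k)-\phi(y^k)\ge\max\Big\{\sum_{j<k}\beta_je^{-(N_k-N_j)/n},\
\Big(1-\frac mn\Big)B_k,\ \frac{\|y^k-\overline y^k\|^2}{B_k}\Big\}-\eps B_k .
\end{equation}
In particular, $\phi(y^k)<\phi(x^k)$ for these $c$ if $\eps<e^{-RL}$.
\end{thm}

\begin{proof}
By \eqref{eq:lip}, the functions
\[
F_1(c):=\ip{c}{x^k-y^k(c)},\qquad
F_2(c):=F_1(c)-\|y^k(c)-\overline y^k\|^2/B_k
\]
are $6B_k$-Lipschitz on the sphere. Apply Lemma~\ref{lem:mean} with $\eps/4$.
The mean of $F_2$ is then at least $-\eps B_k/4$. By \eqref{eq:Gamma}, for
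large $n$ the mean of $F_1$ is at least each of the first two terms of the
maximum, less $\eps B_k/2$. By Theorem~\ref{thm:conc}, applied to one sphere,
each of the two functions falls below its mean by more than $\eps B_k/2$ only
on a set of measure at most $e^{-\eps^2(n-2)/288}$. The last assertion follows
from $N_k\le RLn$.
\end{proof}

\begin{rem}
Suppose that all the sets are hyperplanes. Then $y^k$ is affine in $c$, so
$\overline y^k=x^k$. In this case \eqref{eq:finite} bounds the gain from below
in terms of the distance $\|y^k-x^k\|$ studied in \cite{BC}. If, moreover,
$T_j=P_{j+1}$ for $j<k\le m$, then $y^k$ has linear part
$-\sum_{j<k}\beta_jQ_k\cdots Q_{j+1}$. A word with $s$ letters, all different,
has $\tau=(1-1/n)^s$. Hence Lemma~\ref{lem:trace} shows that the first term in
\eqref{eq:finite} cannot be improved.
\end{rem}

In the inconsistent case, only a statement about the iterates can show a
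strict improvement. The hypothesis on the normals in the next proposition
holds almost surely.

\begin{prop}\label{prop:inconsistent}
Suppose that any $n$ or fewer normals are linearly independent and that
$\bigcap_iC_i=\emptyset$. If $\ell_k(i)>0$ for each $i$, then $T_k$ has at
most one fixed point. Thus, if both algorithms converge to fixed points of
$T_k$, then their limits coincide.
\end{prop}

\begin{proof}
Let $u\ne u'$ be fixed points. Then every projection along every string in
$\Omega_k$ preserves the distance between the images of $u$ and $u'$. By firm
nonexpansiveness, it preserves their difference. Let $S$ be the set of indices
of the active projections in the computation of $T_k(u)$. Such a projection
moves both points by the same nonzero vector, and so it sends them to the same
bounding hyperplane. Hence $u-u'\perp a_i$ for each $i\in S$.

It follows that $|S|<n$ and that there is a point $z\in\bigcap_{i\in S}C_i$.
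Every active projection strictly decreases the distance to $z$. Since
$T_k(u)=u$, the set $S$ is empty. This means that $u\in\bigcap_iC_i$, a
contradiction.
\end{proof}

\section{The guarantee question for the limit points}\label{sec:limit}

In this section
\begin{equation}\label{eq:model}
C_i:=\{u\mid\ip{a_i}{u}\le b_i\},\qquad C:=\bigcap_{i=1}^mC_i,
\end{equation}
where $b_i\ge n^{-1/2}$ are arbitrary non-random numbers. All estimates are
uniform in $b$. The position of the strictly feasible point at the origin is a
normalization, and the algorithms make no use of it. Since $\ip{a_i}{u}$ is of
order $\|u\|n^{-1/2}$, the margin $n^{-1/2}$ allows an initialization point of
bounded norm to violate a fixed proportion of the constraints.

\begin{defn}
Set $\Delta_k:=\max_i\ell_k(i)\in(0,1]$ and $\theta_k:=\sum_{j<k}\Delta_j$. A
run is \emph{$R$-admissible} if
\[
\|x^0\|\le R,\qquad R^{-1}\le B\le R,\qquad
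\Delta_k\le R\min_i\ell_k(i)\ \text{ for each }k,\qquad\theta_k\to\infty .
\]
It is \emph{$L$-short} if $\beta_k=0$ whenever $\theta_k\ge L$.
\end{defn}

The number $\theta_k$ measures time in sweeps. The conditions on the control
hold, for instance, if $\inf_k\lambda_k>0$ and each $\Omega_k$ is a partition
of the indices into strings of equal weight. This includes the sequential
method with any changing order, as well as the simultaneous method.

Below, $K$ denotes positive constants which depend only on $R$ and may change
from line to line. For a string $t$, let $G_t$ be the strictly lower
triangular part of the Gram matrix of $a_{t_1},a_{t_2},\dots$. The role of
this matrix in convergence rates is known from Kaczmarz's method; see
\cite{OZ}.

\begin{lem}\label{lem:geometry}
There are $\gamma\in(0,1/2]$ and $q\in(0,1]$, depending only on $R$, and for
each $\delta>0$ there is $\eta=\eta(R,\delta)>0$, such that the following
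assertions hold with high probability.
\begin{enumerate}
\item $\|A\|\le K$, and $\|G_t\|\le K$ for every string $t$.
\item $d(T_k(u),C)\le e^{-\gamma\Delta_k}d(u,C)$ for $\|u\|\le2R$ and every
operator $T_k$ of an $R$-admissible run.
\item If $\|u\|\le2R$ and $\|A_Su-b_S\|\le\eta$, then $|S|<(1+\delta)n$.
\item If $u\in C$, $\|u\|\le2R$ and $0<s\le1$, then
$\int\ip{c}{P_C(u-sc)-u}\,d\sigma\le-qs$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Apply Theorem~\ref{thm:sing} with $u^2=2s\log(eRn/s)$ to all sets of size
$s\le n$. The total probability of failure is at most
$\sum_{1\le s\le n}2(s/(eRn))^s$, which tends to $0$. Splitting larger sets
into at most $\lceil R\rceil$ parts, we obtain
\begin{equation}\label{eq:rip}
\|A_SA_S^T-Id\|\le K(|S|/n)^{1/3}\quad\text{for every }S.
\end{equation}
Thus $\|A\|\le K$. Pad $G_t$ with zeros until its order is a power of two. It
is the sum, over $2\le2^l\le2m$, of the matrices formed by the lower left
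quarters of its consecutive diagonal blocks of order $2^l$. By \eqref{eq:rip},
the $l$-th matrix has norm at most $K(2^l/n)^{1/3}$. Hence $\|G_t\|\le K$.

(ii) We first prove the error bound
\begin{equation}\label{eq:hoffman}
d(u,C)\le K\|(Au-b)_+\|\quad\text{for }\|u\|\le2R.
\end{equation}
Put $p:=P_C(u)$ and $d:=\|u-p\|$. Then $\|p\|\le2R$ and $u-p=A^T\xi$, where
$\xi\ge0$ and $\ip{\xi}{Ap-b}=0$. Therefore
\[
n^{-1/2}\|\xi\|_1\le\ip{\xi}{b}=\ip{u-p}{p}\le2Rd .
\]
Choose $s$ proportional to $n$ so that the right-hand side of \eqref{eq:rip}
is at most $3/4$ for $|S|\le s$. Let $\xi'$ consist of the $\min\{s,m\}$
largest entries of $\xi$. Then $\|\xi-\xi'\|\le\|\xi\|_1/\sqrt s\le Kd$, and
\[
\|\xi'\|\le2\|A^T\xi'\|\le2d+2\|A\|\|\xi-\xi'\|\le Kd .
\]
Now \eqref{eq:hoffman} follows from
$d^2=\ip{\xi}{Au-b}\le\|\xi\|\|(Au-b)_+\|$.

Let $\xi^t$ be the vector of the lengths of the moves made in computing
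$P[t](u)$, and set $e_k(u):=\lambda_k\sum_t\omega_k(t)\|\xi^t\|^2$. Firm
nonexpansiveness and convexity give
\begin{equation}\label{eq:fejer}
\|T_k(u)-z\|^2\le\|u-z\|^2-e_k(u)\quad\text{for each }z\in C.
\end{equation}
If $u'$ is the point to which $P_i$ is applied in the string $t$, then
\begin{equation}\label{eq:triangular}
\ip{a_i}{u'}=\ip{a_i}{u}-(G_t\xi^t)_i .
\end{equation}
Hence $\ip{a_i}{u}-b_i\le(\xi^t+G_t\xi^t)_i$ for $i\in t$. By (i),
admissibility and \eqref{eq:hoffman},
\[
e_k(u)\ge K^{-1}\sum_i\ell_k(i)(\ip{a_i}{u}-b_i)_+^2
\ge K^{-1}\Delta_k\,d(u,C)^2 .
\]
It remains to take $z:=P_C(u)$ in \eqref{eq:fejer}.

(iii) It suffices to exclude sets of size $s:=\lceil(1+\delta)n\rceil$. Let
$\eta<1/2$. Since $\|b_S\|\ge1$ and $\|A\|\le K$, only points of the shell
$(2K)^{-1}\le\|u\|\le2R$ need to be considered. This shell has an $\eta$-net
with at most $(K/\eta)^n$ points. For a fixed point $u$ of the net, the
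variables $\ip{a_i}{u}$ are independent, with densities at most $K\sqrt n$. A
ball of radius $(1+K)\eta$ in $\R^s$ has volume at most $(K\eta/\sqrt s)^s$.
Thus the probability that (i) holds and (iii) fails is at most
$2^m(K/\eta)^n(K\eta)^s$. This tends to $0$ if $\eta$ is small enough.

(iv) We have $(v-b_i)_+\le\sqrt n\,v^2$ for $v\in\R$, and
$\int\ip{a_i}{c}^4d\sigma\le3/n^2$. By \eqref{eq:hoffman},
$\int d(-s_0c,C)^2d\sigma\le Ks_0^4$ for $s_0\in(0,1]$. We can therefore
choose $s_0$, depending only on $R$, such that $p(c):=P_C(-s_0c)$ satisfies
$\int\ip{c}{p(c)}\,d\sigma\le-s_0/2$. Put $z:=P_C(u-sc)-u$ and
$\alpha:=ss_0/(18R^2)$. As $u+\alpha(p(c)-u)\in C$, we have
$\|sc+z\|\le\|sc+\alpha(p(c)-u)\|$. Squaring and integrating gives
\[
2s\int\ip{c}{z}\,d\sigma\le-\alpha ss_0+9R^2\alpha^2=-\frac{s^2s_0^2}{36R^2}.
\qedhere
\]
\end{proof}

From now on we work on the event of Lemma~\ref{lem:geometry}, with
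\[
\gamma':=\gamma q/10,\qquad\delta:=\gamma'/(32R).
\]
With an $R$-admissible run we associate the following numbers, which do not
depend on $c$:
\[
d_0:=R,\qquad d_{k+1}:=e^{-\gamma\Delta_k}(d_k+\beta_k),\qquad
r_k:=\sum_{j\ge k}\beta_j,\qquad\rho_k:=d_k+r_k .
\]
They satisfy $1\le\rho_0\le2R$ and
\begin{equation}\label{eq:rho}
\rho_{k+1}=\rho_k-(1-e^{-\gamma\Delta_k})(d_k+\beta_k)\ge\frac{\rho_k}2,\qquad
\rho_l\le2Re^{-\gamma(\theta_l-\theta_k)}+r_k\quad(l\ge k).
\end{equation}
In particular, $\rho_k$ decreases to $0$.

\begin{lem}\label{lem:run}
For an $R$-admissible run and $\|c\|\le1$, the following assertions hold.
\begin{enumerate}
\item The points $y^k$ and $y^k-\beta_kc$ have norm at most $2R$, and
$d(y^k,C)\le d_k$. The limit $y\in C$ exists, and both points lie within
$2\rho_k$ of it.
\item $\sum_{l\ge k}e_l(y^l-\beta_lc)\le2\rho_k^2$.
\item Let $k<l\le\infty$, where $y^\infty:=y$. Put
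$\beta:=\sum_{k\le j<l}\beta_j$, $\varrho:=d(y^k,C)+\beta$ and
$v:=y^l-y^k+\beta c$. Then
\[
\|v\|\le3\varrho,\qquad\ip{v}{y^k-z}\le3\varrho^2\quad\text{for each }z\in C.
\]
\end{enumerate}
\end{lem}

\begin{proof}
(i) The norm bounds follow from $0\in C$, and $d(y^k,C)\le d_k$ follows from
Lemma~\ref{lem:geometry}(ii). Let $p:=P_C(y^k)$. By nonexpansiveness, all the
points $y^l$ and $y^l-\beta_lc$ with $l\ge k$ lie within $\rho_k$ of $p$. This
proves the remaining assertions.

(ii) By \eqref{eq:fejer}, the $l$-th term is at most
$\|y^l-p\|^2-\|y^{l+1}-p\|^2+2\rho_k\beta_l$. The sum is thus at most
$d_k^2+2\rho_kr_k\le2\rho_k^2$.

(iii) As in (i), $\|y^j-y^k\|\le2\varrho$ for $k\le j\le l$. This bounds
$\|v\|$. It also gives, for $k\le j<l$,
\[
\|y^{j+1}-z\|^2\le\|y^j-z\|^2-2\beta_j\ip{c}{y^k-z}+4\varrho\beta_j+\beta_j^2 .
\]
Sum over $j$ and use $\|y^l-z\|^2\ge\|y^k-z\|^2+2\ip{y^l-y^k}{y^k-z}$.
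\end{proof}

Lemma~\ref{lem:mean} covers a bounded number of sweeps, whereas the
perturbations may be spread over an arbitrarily long time. The next lemma
removes this difficulty.

\begin{lem}\label{lem:compress}
For each $\eps>0$ there is $L=L(R,\eps)$ with the following property. For
every $R$-admissible run there is an $L$-short $R$-admissible run, with the
same $x^0$ and $B$, whose limit $y'$ satisfies $\|y(c)-y'(c)\|\le\eps$ for all
$\|c\|\le1$.
\end{lem}

\begin{proof}
Let $h\in(0,1)$ and choose $T>0$ with $2Re^{-\gamma T}\le h$. Mark each index
$k$ for which $(B_k,B_{k+1}]$ contains a multiple of $h$. There are at most
$R/h$ marked indices. The other indices form at most $2R/h$ intervals
$[k_0,k_1)$, the last of which is infinite. In each interval the sum of the
step-sizes is at most $h$.

In each interval, take the first index $k$ with $\theta_k\ge\theta_{k_0}+T$,
if there is one. Replace the iterations with indices in $[k,k_1)$ by a single
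iteration with the operator $T_k$ and the step-size
$\sum_{k\le j<k_1}\beta_j$. In the last interval, continue afterwards with
$T_{k+1},T_{k+2},\dots$ and zero step-sizes. Keep all the other iterations.
The new run is $R$-admissible and $L$-short, where $L:=3R(T+2)/h$.

An iteration which is kept does not increase the distance between the two
runs. Let $u$ and $u'$ be their points just before a replacement. Both runs
have just performed the iterations with indices in $[k_0,k)$. By
Lemma~\ref{lem:geometry}(ii), both $u$ and $u'$ are therefore within $2h$ of
$C$. Lemma~\ref{lem:run}(iii) applies to both runs with $\varrho\le3h$; denote
the resulting vectors by $v$ and $v'$. Taking $z:=P_C(u')$ and $z:=P_C(u)$,
respectively, we find
\[
\|v\|,\|v'\|\le9h,\qquad\ip{v}{u-u'}\le45h^2,\qquad\ip{v'}{u'-u}\le45h^2 .
\]
After the replacement the difference between the runs is $u-u'+v-v'$, so its
squared norm has grown by at most $504h^2$. Hence $\|y-y'\|^2\le1008Rh$, and
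it suffices to take $h$ small.
\end{proof}

For short runs we now obtain a strictly positive mean gain. It is essential
that the constant in (ii) below does not depend on $L$.

\begin{lem}\label{lem:short}
There is $\kappa_0>0$, depending only on $R$, such that for all $L,\eps>0$,
with high probability, every $L$-short $R$-admissible run satisfies:
\begin{enumerate}
\item $g_k\ge\Gamma_k-\eps$ whenever $\rho_k>\eps$, and
$g\ge\max\{(1-\frac m{n-1})B,\ V/B\}-7\eps$.
\item $g\ge\kappa_0$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) By \eqref{eq:rho}, there is $L'\ge L+1$, depending only on $R$, $L$ and
$\eps$, such that $\rho_k\le\eps$ whenever $\theta_k\ge L'-1$. Apply
Lemma~\ref{lem:mean} with $L'$ and $\eps/R$. This gives the first assertion.
Next, choose $k$ with $L'-1\le\theta_k\le L'$. Then $B_k=B$ and
$\|y^k-y\|\le2\eps$. Hence $|g-g_k|\le2\eps$ and $|V-V_k|\le4\eps B$. The
second assertion follows from Lemma~\ref{lem:mean} and \eqref{eq:Gamma}.

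(ii) We divide the proof into four steps.

\emph{Step 1: the constants.} Set $M:=144/q$ and $J:=\lceil4M/q\rceil$. Let
$\eta_0\le\min\{1/M,1/R\}$ be a positive number, depending only on $R$, on
which one more condition is imposed in Step~3. Given $\eta_p$, define $U_p$ by
$2Re^{-\gamma U_p}=\eta_p/8$. Then choose $\eta_{p+1}\in(0,\eta_p/8]$ so small
that
\begin{equation}\label{eq:choice}
\frac{\eta_p}4\cdot e^{-2R(U_p+1)}\cdot
\frac{e^{-\gamma'\Theta_p/2}}{4(8R\Theta_p+1)}\ge5\eta_{p+1},
\quad\text{where }\Theta_p:=1+\frac1{\gamma'}\log\frac{\eta_p}{\eta_{p+1}} .
\end{equation}
This is possible because, for fixed $\eta_p$, the left-hand side is of order
$\eta_{p+1}^{1/2}/\log(1/\eta_{p+1})$. Finally, choose $\kappa_0>0$ with
\begin{equation}\label{eq:kappa}
\kappa_0+2\sqrt{8R\kappa_0}\le q\,\eta_{2J+1}/8 .
\end{equation}
Apply (i) with $\eps:=\kappa_0$, and suppose that some run has $g<\kappa_0$.
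Then $V\le8R\kappa_0$. Call an index $k$ \emph{slow} if $d_k\le qr_k/4$.

\emph{Step 2: for some $p\le2J$, no index $k$ with
$\eta_{p+1}<\rho_k\le\eta_p$ is slow.} Note that $\overline y\in C$ and
$\|\overline y\|\le2R$. For $s>0$ and $\|c\|=1$, set
\[
z_s:=P_C(\overline y-sc)-\overline y,\qquad\nu_s:=-sc-z_s,\qquad
D(s):=s^{-2}\int\|\nu_s\|^2d\sigma .
\]
Then $\|z_s\|,\|\nu_s\|\le s$ and $\ip{\nu_s}{z_s}\ge0$. The function
$s\mapsto\|\nu_s\|=d(\overline y-sc,C)$ is convex and vanishes at $0$. Thus
$D$ is nondecreasing, with values in $[0,1]$. The set $C-\overline y$ lies in
$\{v\mid\ip{\nu_s}{v-z_s}\le0\}$. Computing the distance from $-2sc$ to the
latter set gives $\|\nu_{2s}\|^2\ge4\|\nu_s\|^2+4\ip{\nu_s}{z_s}$. Therefore
\begin{equation}\label{eq:D}
D(2s)-D(s)\ge s^{-2}\int\ip{\nu_s}{z_s}\,d\sigma .
\end{equation}

Let $k$ be slow, with $\eta_{2J+1}<\rho_k\le\eta_0$. Then $\rho_k\le2r_k$. Put
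$s:=Mr_k\le1$ and $u:=y^k-\overline y$, so that
$\|u\|\le2\rho_k+\|y-\overline y\|$. Lemma~\ref{lem:run}(iii), with $l=\infty$
and $z=\overline y+z_s$, yields
\[
\ip{u}{z_s}\le r_k\ip{c}{z_s}+9\rho_k^2+(3\rho_k+s)\|y-\overline y\| .
\]
Since $u$ lies within $d_k$ of $C-\overline y$, we also have
\[
\ip{u}{\nu_s}\le\ip{\nu_s}{z_s}+sd_k .
\]
Add these inequalities and integrate over the sphere. The left-hand side
becomes $sg_k$, which is at least $-s\kappa_0$ by (i). On the right-hand side,
each of $9\rho_k^2$ and $sd_k$ is at most $qsr_k/4$, and $3\rho_k\le s$. By
Lemma~\ref{lem:geometry}(iv) and \eqref{eq:kappa},
\[
\int\ip{\nu_s}{z_s}\,d\sigma\ge\frac{qsr_k}2-s\big(\kappa_0+2\sqrt V\big)
\ge\frac{qsr_k}4=\frac{qs^2}{4M}.
\]
By \eqref{eq:D}, the function $D$ increases by at least $q/(4M)$ on
$[Mr_k,2Mr_k]$. If each of the ranges with $p=0,2,\dots,2J$ contained a slow
index, then we would obtain $J+1$ disjoint intervals of this kind. This
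contradicts $0\le D\le1$.

\emph{Step 3: few distinct constraints are active in this range.} Fix $p$ as
in Step~2. Let $k_1$ and $k_2$ be the first indices at which $\rho_k\le\eta_p$
and $\rho_k\le\eta_{p+1}$, respectively. By \eqref{eq:rho},
$\rho_{k_1}>\eta_p/2$ and $\rho_{k_2}>\eta_{p+1}/2>\kappa_0$. An index
$l\in[k_1,k_2)$ is not slow, so $d_l\ge q\rho_l/5$. Then \eqref{eq:rho} gives
$\rho_{l+1}\le(1-\gamma'\Delta_l)\rho_l$. It follows that
\begin{equation}\label{eq:fast}
\theta_{k_2}-\theta_{k_1}\le\Theta_p,\qquad
\sum_{k_1\le l<k_2}\Delta_l\rho_l^2\le\eta_p^2/\gamma' .
\end{equation}

Fix $c$ in the unit ball, and let $S$ be the set of letters of $W_{k_2,k_1}$.
If $P_i$ is active at a point $u'$, then
$0\le b_i-\ip{a_i}{y}<\ip{a_i}{u'-y}$. By \eqref{eq:triangular},
Lemma~\ref{lem:geometry}(i), Lemma~\ref{lem:run} and \eqref{eq:fast},
\[
\mathbf E\|A_Sy-b_S\|^2\le K\sum_{k_1\le l<k_2}
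\Big(\Delta_l\|y^l-\beta_lc-y\|^2+e_l(y^l-\beta_lc)\Big)\le K\eta_0^2 .
\]
The remaining condition on $\eta_0$ is that the last expression be at most
$\eta(R,\delta)^2/4$. We also have $\mathbf E|W_{k_2,k_1}|\le R\Theta_pn$. By
Markov's inequality and Lemma~\ref{lem:geometry}(iii), with probability at
least $1/2$ the word $W_{k_2,k_1}$ has length at most $4R\Theta_pn$ and fewer
than $(1+\delta)n$ distinct letters. For large $n$,
Lemma~\ref{lem:tree}(iv) applies with $\zeta:=1+2\delta$ and gives
\begin{equation}\label{eq:late}
\mathbf E\,\tau(W_{k_2,k_1})\ge\frac{e^{-16R\delta\Theta_p}}{4(8R\Theta_p+1)}
=\frac{e^{-\gamma'\Theta_p/2}}{4(8R\Theta_p+1)} .
\end{equation}

\emph{Step 4: the gain exceeds the remaining movement.} Let $k_0$ be the
largest index with $\theta_{k_0}\le\theta_{k_1}-U_p$, and let $k_0:=0$ if
there is none. Then $\theta_{k_1}-\theta_{k_0}\le U_p+1$. In the first case
\eqref{eq:rho} gives $r_{k_0}\ge3\eta_p/8$, and in the second case
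$r_{k_0}=B\ge\eta_p$. Since $r_{k_2}\le\eta_p/8$, in both cases
\[
\sum_{k_0\le j<k_2}\beta_j\ge\eta_p/4 .
\]
For each $j$ in this sum, $W_{k_2,j}\preceq W_{k_2,k_1}W_{k_1,k_0}$. By
Lemma~\ref{lem:tree}(ii),(iii), independence and Jensen's inequality,
\[
\mathbf E\,\tau(W_{k_2,j})\ge
\mathbf E\,\tau(W_{k_2,k_1})\cdot\mathbf E\,\tau(W_{k_1,k_0})
\ge e^{-2R(U_p+1)}\,\mathbf E\,\tau(W_{k_2,k_1}).
\]
All the other terms of $\Gamma_{k_2}$ are nonnegative. Thus \eqref{eq:late}
and \eqref{eq:choice} give $\Gamma_{k_2}\ge5\eta_{p+1}$. By (i) and
Lemma~\ref{lem:run}(i),
\[
g\ge g_{k_2}-2\rho_{k_2}\ge3\eta_{p+1}-\kappa_0>\kappa_0 .
\]
This contradiction completes the proof.
\end{proof}

We can now answer the guarantee question for the limit points.

\begin{thm}\label{thm:limit}
For each $R\ge1$ there is $\kappa>0$ with the following property. Let
$\eps>0$, and consider the system \eqref{eq:model} with $m\le Rn$ and
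$b_i\ge n^{-1/2}$. With high probability, for every $R$-admissible run,
Algorithms~\ref{alg:basic} and~\ref{alg:sup} converge to points $x,y\in C$,
and
\begin{equation}\label{eq:limit}
\phi(x)-\phi(y)\ge\max\Big\{\kappa B,\ \Big(1-\frac mn\Big)B,\
\frac{\|y-\overline y\|^2}{B}\Big\}-\eps B
\end{equation}
for every unit vector $c$ outside a set of $\sigma$-measure at most
$2e^{-\eps^2n/300}$. In particular, $\phi(y)<\phi(x)$ for these $c$ if
$\eps<\kappa$.
\end{thm}

\begin{proof}
Convergence follows from Lemma~\ref{lem:run}(i), since $x^k=y^k(0)$. Set
$\kappa:=\kappa_0/R$ and $\eps':=\eps/(40R)$. Take $L:=L(R,\eps')$ from
Lemma~\ref{lem:compress}, and apply Lemma~\ref{lem:short} with $L$ and
$\eps'$. Passing from a given run to its short version changes
$g=-\int\ip{c}{y}\,d\sigma$ by at most $\eps'$, and it changes $V/B$ by at
most $2\eps'$. Since $R^{-1}\le B\le R$, for large $n$ every $R$-admissible
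run satisfies
\[
g\ge\max\{\kappa B,\ (1-m/n)B,\ V/B\}-\eps B/2 .
\]
The estimate \eqref{eq:lip} passes to the limit. Hence the concentration
argument in the proof of Theorem~\ref{thm:finite} applies to $x$ and $y$, and
it yields \eqref{eq:limit}.
\end{proof}

The objective function can be prescribed in advance if the initialization
point has no preferred direction.

\begin{cor}
In Theorem~\ref{thm:finite} or Theorem~\ref{thm:limit}, let the intervals, the
control, the step-sizes and the index $k$ be non-random. Let $x^0$ be
independent of the normals, with a rotation-invariant distribution. Then, for
every fixed unit vector $c$, the inequality \eqref{eq:finite} or
\eqref{eq:limit}, respectively, holds with high probability.
\end{cor}

\begin{proof}
Both inequalities are invariant under a simultaneous rotation of the normals,
$x^0$ and $c$. Thus the probability of failure does not depend on $c$. Its
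average over $c$ tends to $0$ by Fubini's theorem.
\end{proof}

The guarantee is also stable under a nonlinear change of the objective
function, of a size which does not depend on the dimension.

\begin{cor}
In Theorem~\ref{thm:limit}, take $\eps:=\kappa/2$ and let $c$ satisfy
\eqref{eq:limit}. Let $\psi:\R^n\to\R$ be a convex function whose subgradients
all lie within $\kappa/8$ of $c$. In iteration $k$, replace the perturbation
$-\beta_kc$ by finitely many normalized negative subgradient steps for $\psi$,
of total length $\beta_k$. Then the limit $y'$ satisfies
$\psi(y')\le\psi(x)-\kappa B/8$.
\end{cor}

\begin{proof}
The limit exists, because the proof of Lemma~\ref{lem:run}(i) uses only the
lengths of the perturbations. Each normalized subgradient lies within
$\kappa/4$ of $c$, so $\|y'-y\|\le\kappa B/4$. Since $\|x-y'\|\le B$, the
subgradient inequality at $y'$ gives
\[
\psi(x)-\psi(y')\ge\ip{c}{x-y'}-\kappa B/8\ge\ip{c}{x-y}-3\kappa B/8
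\ge\kappa B/8 .\qedhere
\]
\end{proof}

Our first example shows that concentration in $c$ alone does not explain these
results. For suitable non-random normals, the SM fails for almost all
objective functions.

\begin{example}[Non-random normals]
In $\R^2$, take
\[
a_1:=(1,0),\quad a_2:=(1/2,\sqrt3/2),\quad a_3:=(-1/2,\sqrt3/2),\quad
b:=(3/2,\,5/2,\,1).
\]
Starting from $5a_2$, all three projections in $P_3P_2P_1$ are active. They
lead to the point $2a_2$, which satisfies the first two inequalities strictly.
Hence, on a disc of some radius $s>0$ about $5a_2$, the limit of the
sequential method is an affine function of the initialization point. Its
linear part has trace $\tr Q_3Q_2Q_1=-1/8$.

Take the product of $n/2$ copies of this system and of its initialization
point, scaled by $n^{-1/2}$. Use the sequential method with $\beta_0:=B$ and
with no further perturbations. For fixed $B$, the system and the run meet the
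assumptions of Theorem~\ref{thm:limit} with a fixed $R$, except that the
normals are not random. If $\|c\|\le1$, then the perturbation takes the point
out of the scaled disc in at most $nB^2/s^2$ of the planes. In each of these,
the derivative of the limit map has trace at most $2$.
Proposition~\ref{prop:ball} gives
\[
g\le B\left(-\frac1{16}+\frac{3B^2}{s^2}\right)\le-\frac B{20}
\]
for a small enough constant $B$. By Theorem~\ref{thm:conc},
$\phi(y)\ge\phi(x)+B/25$ for all $c$ outside a set of exponentially small
measure.
\end{example}

The second example shows that the exceptional set in Theorem~\ref{thm:finite}
is needed, even if the objective function is chosen before the normals are
drawn.

\begin{example}[An objective function aligned with the initialization point]
Fix a unit vector $c$. Let $b_i:=n^{-1/2}$, $m:=\lfloor Rn\rfloor$ and
$T_0:=P_m\cdots P_1$. For a standard normal variable $Z$ and $\varrho>0$, set
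\[
f_1(\varrho):=\mathbb P(\varrho Z>1),\qquad
f_2(\varrho):=\tfrac12\mathbb E\big[(Z^2-\varrho^{-2})
\mathbf 1_{\{\varrho Z>1\}}\big]>0 .
\]
Gaussian integration by parts gives
$f_1(\varrho)=\mathbb E[Z(Z-\varrho^{-1})_+]$. Hence
$f_1(\varrho)-f_2(\varrho)=\frac12\mathbb E(Z-\varrho^{-1})_+^2>0$.

During the first sweep, each normal is independent of the current point $u$.
The corresponding projection changes $\ip{c}{u}$ and $\|u\|^2$ by amounts with
conditional means
\[
-n^{-1}\big(f_1(\|u\|)+o(1)\big)\ip{c}{u}\quad\text{and}\quad
-2n^{-1}\big(f_2(\|u\|)+o(1)\big)\|u\|^2
\]
and with conditional variances $O(n^{-2})$, locally uniformly in $\|u\|>0$. By
Doob's and Gr\"onwall's inequalities, as in \cite{Kurtz}, these two quantities
converge in probability to the solutions of the associated differential
equations.

Let $\varrho'=-f_2(\varrho)\varrho$ with $\varrho(0)=1$, so that
$\varrho(s)\to0$ as $s\to\infty$. Take $x^0:=c$ and $\beta_0:=1-\varrho(1)$.
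Then, in probability,
\[
\phi(x^1)\to\exp\Big(-\int_0^Rf_1(\varrho(s))\,ds\Big),\qquad
\phi(y^1)\to\varrho(1)\exp\Big(-\int_1^{R+1}f_1(\varrho(s))\,ds\Big).
\]
The logarithm of the ratio of the second limit to the first one equals
\[
\int_0^1(f_1-f_2)(\varrho(s))\,ds-\int_R^{R+1}f_1(\varrho(s))\,ds .
\]
This is positive for large $R$, and then $\phi(y^1)>\phi(x^1)$ with
probability tending to $1$.
\end{example}

We close with a comment on the choice of step-sizes. In the random model, and
for a typical objective function, this choice affects the size of the
improvement but not its sign. For a system with a feasibility margin, a fixed
fraction of the sum of the step-sizes survives in the limit, however that sum
is spent. For an inconsistent system, Proposition~\ref{prop:inconsistent}
shows that nothing survives in the limit. The benefit then comes from stopping
after finitely many iterations, and \eqref{eq:finite} gives a lower bound for
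it.

\end{document}
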